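\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\Inc}{\textbf{Incumbent}}
\newcommand{\Doubler}{\textbf{Doubler}}
\newcommand{\Multi}{\textbf{MultiSBM}}

\begin{document}

\title{Reducing Dueling Bandits to Cardinal Bandits\\ at an Optimal Additive Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The reductions \Doubler{} and \Multi{} of Ailon, Karnin and Joachims turn a stochastic bandit algorithm into a dueling bandit algorithm. The first multiplies the regret by $\log T$. The second multiplies it by a constant, and needs finitely many arms and a tail condition. We show that no multiplicative loss is necessary when every suboptimal arm can be beaten by a fixed margin. Our reduction, \Inc, has regret at most $f(T)+O(\log h(T))$. Here $f$ is the exact regret of the black box against the best arm, and $h$ bounds its expected regret against any fixed arm. For polylogarithmic black boxes the entire cost is therefore an additive $O(\log\log T)$. The result allows infinitely many arms and needs no tail condition or link function. In particular, it covers every finite preference matrix with a Condorcet winner. We also prove that an additive $\Omega(\log h(T))$ is unavoidable for anytime strategies, already with two arms and the linear link.
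\end{abstract}

\section{Introduction}\label{sec:intro}

A search engine or recommender can often find out which of two options a user prefers, even when it cannot measure how much the user values either one. The dueling bandits problem \citep{yue12} models learning from such comparisons. In round $t$ the learner shows a left arm $x_t$ and a right arm $y_t$ from a set $X$, observes which one is chosen, and pays for the suboptimality of both. In the \textbf{Utility-Based Dueling Bandits} (UBDB) problem with the linear link, the arms have unknown mean utilities $\mu(x)\in[0,1]$, and the right arm is chosen with probability $(1+\mu(y_t)-\mu(x_t))/2$.

\citet{akj14} showed how to play this game with a stochastic Multi-Armed Bandit (MAB) algorithm as a black box. They proved two theorems.
\begin{itemize}
\item If the black box has regret $c\log^\alpha T$, then \Doubler{} has regret $O(c\log^{\alpha+1}T)$ (their Theorem 3.1). They apply this to finite sets and to polytopes with a gap.
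\item If there are $K$ arms with gaps $\Delta_x$, and the black box satisfies a polynomial tail bound, then \Multi{} has regret $O(H\ln T+HK\ln\ln T)$ for large $T$, up to terms independent of $T$ (their Theorem 4.2). Here $H=\sum_{x\ne x^*}1/\Delta_x$.
\end{itemize}
We ask how much such a reduction has to lose. A natural benchmark is a learner who is handed the best arm $x^*$ for the left position, and lets the black box fill the right position. We write $f(T)$ for its regret, which equals the regret of the black box in an ordinary MAB game.

\textbf{Main results.}
Suppose that every suboptimal arm can be beaten by a fixed margin, and that the black box has expected regret at most $h(T)=o(T)$ against every fixed left arm. The reduction \Inc{} (Section~\ref{sec:upper}) has regret
\[
R(T)\le f(T)+O(\log h(T)).
\]
The coefficient of $f(T)$ is exactly one. For polylogarithmic $h$, the factor $\log T$ of \Doubler{} becomes an additive $O(\log\log T)$. For logarithmic $h$, this needs no knowledge of the margin or of the constant in $h$. Compared with \Multi, we remove the constant factor, the tail condition and the restriction to finite $X$. With UCB as the black box, the coefficient of $\ln\ln T$ also drops from $O(HK)$ to $O(H)$. The preferences need not come from utilities, and need not be transitive.

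Section~\ref{sec:lower} shows that the order $\log h(T)$ is optimal, for growth rates of $h$ from logarithmic to nearly linear. The lower bound holds even for strategies that know the code of the black box.

Our theorem covers the settings of both polylogarithmic applications of \Doubler, and the setting of \Multi. It does not cover arm sets without a margin, to which \Doubler{} also applies. Section~\ref{sec:notes} shows that a coefficient of one cannot hold uniformly over margins.

\textbf{Contributions in relation to previous work.}
The closest later work is that of \citet{du20}, for $K$ arms. Their DoublerBAI obtains $O(\ln T)$ regret by replacing the black box with a best-arm identification procedure. Their MultiSBM-Feedback nearly halves the constant of \Multi, using a modified UCB that satisfies the tail condition. Neither preserves the regret of an arbitrary black box.

\citet{zs21} and \citet{sg22} obtain $O(H\ln T)$ by letting two copies of Tsallis-INF play each other, under the linear link and under a Condorcet winner respectively. These analyses need an algorithm that tolerates a changing opponent, whereas we use guarantees for i.i.d.\ rewards only. The RMED algorithms of \citet{komiyama15} attain optimal leading constants for unstructured finite sets, but they are not reductions. For general utility classes, \citet{benyahmed26} give a dedicated algorithm with bounds of order $\sqrt T$ up to logarithms. We know of no earlier reduction that preserves the leading constant of an arbitrary black box, and of no earlier lower bound on the additive cost.

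Several of our ingredients are borrowed. Keeping a candidate until it is beaten goes back to Interleaved Filter \citep{yue12}. Exploring against a presumed winner is the pattern of RUCB \citep{zoghi14} and RMED. Attaching a black box to a fixed left arm, and drawing left arms from its past plays, come from \citet{akj14}. Majority voting is standard, and the lower bound uses a change of measure in the manner of \citet{lai85}. The new element is the division of work between one long run of the black box and a few short ones. The long run decides \emph{when} the candidate is tested, and the short runs alone decide \emph{whether} it is replaced.

\section{Definitions}\label{sec:def}

Let $p_x(y)$ be the probability that the right arm $y$ is chosen over the left arm $x$, with $p_x(y)+p_y(x)=1$. After playing $(x_t,y_t)$, the learner sees a fresh Bernoulli variable $b_t$ of mean $p_{x_t}(y_t)$. We assume that some arm $x^*$ satisfies $p_{x^*}(y)\le 1/2$ for all $y$, and we put
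\[
\Delta_y=1-2p_{x^*}(y)\in[0,1],\qquad
R(T)=\E\sum_{t=1}^T\frac{\Delta_{x_t}+\Delta_{y_t}}2 .
\]
Under the linear link, $\Delta_y=\mu(x^*)-\mu(y)$ and $R(T)$ is the expected regret of \citet{akj14}. In general, $R(T)$ is twice the usual Condorcet regret.

Following \citet{akj14}, we call the black box a Singleton Bandit Machine (SBM). It is a possibly randomized procedure $S$ that alternately proposes an arm and accepts a reward. It is not told the horizon. Different copies of $S$ use independent randomness.

A \emph{step against $x$} consists of asking a copy for an arm $y$, playing $(x,y)$, and returning the outcome $b$ to that copy. A copy that always plays against $x$ faces the Bernoulli MAB game $G_x$ with means $p_x(\cdot)$. After $n$ steps, its \emph{score} and its \emph{regret} are
\[
Z_n=\sum_{t=1}^n\Big(b_t-\frac12\Big),\qquad
\rho_n=\sum_{t=1}^n\Big(\sup_y p_x(y)-p_x(y_t)\Big).
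\]
Let $f(n)$ be the value of $\E\rho_n$ in $G_{x^*}$. The best mean in that game is $1/2$, so $f(n)$ is also the expected dueling regret of $n$ steps against $x^*$.

\begin{defn}
An \emph{envelope} for $S$ is a nondecreasing unbounded function $h\colon\{1,2,\dots\}\to[1,\infty)$, with $h(n)=o(n)$, such that $\E\rho_n\le h(n)$ in $G_x$ for all $x\in X$ and all $n$.
\end{defn}

\begin{defn}\label{def:margin}
An instance has \emph{margin} $\gamma\in(0,1/2]$ if $\sup_y p_x(y)\ge 1/2+\gamma$ for every $x\ne x^*$, and at least one of the following holds.\footnote{If several arms are optimal and induce the same game, as with tied utilities, read ``$x=x^*$'' as ``$x$ is optimal'' throughout. The proofs are unchanged.}
\begin{itemize}
\item \emph{Countable case:} $X$ is finite or countable.
\item \emph{Best-reply case:} $p_x(x^*)\ge p_x(y)+\gamma$ for all $x$ and all $y\ne x^*$.
\end{itemize}
The learner is told one case that holds.
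\end{defn}

Every finite instance with a Condorcet winner, meaning $p_x(x^*)>1/2$ for all $x\neq x^*$, has a positive margin. A UBDB instance with the linear link and all nonzero gaps at least $\Delta$ is in the best-reply case with $\gamma=\Delta/2$.

\subsection{Stochastic MAB: Two Known Results}

The following results are needed only for a corollary. Let $\kl$ denote the relative entropy between Bernoulli distributions. Consider a finite Bernoulli MAB game with means $q(y)\in(0,1)$ and largest mean $q^*$.

\begin{lem}[\citealp{gc11}]\label{lem:klucb}
The KL-UCB policy satisfies
\[
\limsup_{n\to\infty}\frac{\E\rho_n}{\ln n}\le\sum_{y:\,q(y)<q^*}\frac{q^*-q(y)}{\kl(q(y),q^*)} .
\]
\end{lem}

A function on the vertices of a graph is \emph{unimodal} if it has a unique maximizer, and every other vertex is joined to the maximizer by a path along which the function strictly increases.

\begin{lem}[\citealp{cp14}]\label{lem:osub}
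If $q$ is unimodal on a known graph, then the OSUB policy satisfies the bound of Lemma~\ref{lem:klucb} with the sum restricted to the neighbors of the best arm.
\end{lem}

\section{UBDB Strategy for $X$ with a Margin}\label{sec:upper}

\Inc{} divides time into \emph{reigns}. During a reign the left arm is a fixed \emph{incumbent} $x$, and a \emph{main copy} of $S$ plays against it. We want a reign of $x^*$ to last forever and all other reigns to end quickly.

It would be natural to replace $x$ as soon as the main copy has a high score, but this fails for two reasons. First, the main copy may spend about $h(T)$ rounds, in expectation, failing to beat a bad incumbent. That already costs as much as $f(T)$. Second, the rule sometimes removes $x^*$ by mistake. The run that survives is then a selected one, and its expected regret can exceed $f(T)$ by a constant factor.

We therefore leave the decision to independent short copies of $S$, called \emph{scouts}. A reign passes through levels $j=1,2,\dots$. Each level starts with a vote of the scouts. If the incumbent survives the vote, the main copy continues until a regret allowance of $2^j$ is used up, or until its score becomes too high. Since the allowance doubles at each level, about $\log_2 h(T)$ votes suffice for $T$ rounds.

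Algorithm~\ref{alg:inc} gives the details. It uses the threshold
\[
w(n)=\sqrt{n\ln(n+1)} .
\]
Its \emph{schedule} consists of a nondecreasing unbounded function $\psi\ge1$ and nondecreasing sequences of positive integers $k_j,m_j$. The incumbent of reign $r$ is \emph{nominated} as follows.
\begin{itemize}
\item In the countable case, draw it from a fixed distribution $\nu$ that gives positive mass to every arm, such as the uniform distribution on a finite $X$.
\item In the best-reply case, play $2^r$ steps of a fresh copy against an arbitrary fixed arm, and pick one of these $2^r$ proposals uniformly at random.
\end{itemize}

\begin{algorithm}[t]
\caption{(\Inc): Reduction with additive cost.}\label{alg:inc}
\begin{algorithmic}[1]
\FOR{$r=1,2,\dots$}
 \STATE nominate the incumbent $x$ of reign $r$
 \STATE discard all copies; create a main copy; $n\leftarrow0$; $Z\leftarrow0$
 \FOR{$j=1,2,\dots$}
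  \STATE add fresh scouts until there are $2k_j$ of them
  \STATE play each scout against $x$ until it has made $m_j$ steps in total
  \IF{at least $k_j$ scouts have score greater than $w(m_j)$}
   \STATE end the reign and go to the next $r$
  \ENDIF
  \WHILE{$\psi(n+1)\le 2^j$ and $Z\le 2^j+w(n)$}
   \STATE play one step of the main copy against $x$, with outcome $b$
   \STATE $n\leftarrow n+1$; $Z\leftarrow Z+b-1/2$
  \ENDWHILE
 \ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:upper}
Consider an instance with margin $\gamma$ and an SBM with envelope $h$.
\begin{enumerate}
\item[(i)] Let $m\ge9$ be an integer such that $4w(m)\le\gamma m$, and $h(n)\le\gamma n/64$ for all $n\ge m$. With $\psi=h$, $k_j=j$ and $m_j=m$, the regret of \Inc{} satisfies, for all $T$,
\[
R(T)\le f(T)+3f(m)\log_2\big(2h(T)+4\big)+C .
\]
Here $C=O(m\log m)$ in the best-reply case and $C=O(m/\nu(x^*))$ in the countable case, with absolute implied constants.

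\item[(ii)] Let $h(n)=c\log_2(2n)$. With $\psi(n)=\log_2(2n)$, $k_j=2$ and $m_j=4^j$, for all $T$,
\[
R(T)\le f(T)+14c\log_2\big(2\log_2T+6\big)+C .
\]
Here $C$ is polynomial in $c$ and $1/\gamma$, with an extra factor $1/\nu(x^*)$ in the countable case.

\item[(iii)] Let $h(n)=c\log_2^\alpha(2n)$ with $\alpha>0$. With $\psi(n)=\log_2(2n)$, $k_j=j$ and $m_j=j+8$, as $T\to\infty$,
\[
R(T)\le f(T)+O\big(\log\log T\,(\log\log\log T)^\alpha\big).
\]
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:upper}. None of the schedules depends on $T$. Those in (ii) and (iii) do not depend on $\gamma$, $c$ or $\alpha$ either.

Part (i) gives the following improvement of the bound for \Doubler.

\begin{cor}\label{cor:gap}
Consider a UBDB game with the linear link, over any set $X$ whose nonzero gaps are at least a known $\Delta>0$. If $S$ has a known envelope $c\log_2^\alpha(2n)$, then
\[
R(T)\le f(T)+O(\log\log T)\le c\log_2^\alpha(2T)+O(\log\log T).
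\]
The implied constant depends only on $c$, $\alpha$ and $\Delta$.
\end{cor}

For example, $X$ may be the vertex set of a polytope with a gap. There \citet{akj14} start from a black box with regret of order $\log^3T$ and obtain $\log^4T$.

On a finite set there are finitely many games $G_x$. A policy with $O(\log n)$ regret in each of them therefore has an envelope $c\log_2(2n)$, and part (ii) applies. Together with Lemmas~\ref{lem:klucb} and~\ref{lem:osub}, this gives:

\begin{cor}\label{cor:finite}
Let $X$ be finite, let $x^*$ be a Condorcet winner, and let all $p_x(y)$ lie in $(0,1)$. With KL-UCB as the SBM and the schedule of (ii),
\[
\limsup_{T\to\infty}\frac{R(T)}{\ln T}\le\sum_{y\ne x^*}\frac{\Delta_y/2}{\kl\big((1-\Delta_y)/2,\,1/2\big)} .
\]
Suppose further that the arms have utilities that are unimodal on a known graph, and that each $p_x(y)$ is an unknown strictly increasing function of the utility of $y$. With OSUB as the SBM, the sum can be restricted to the neighbors of $x^*$.
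\end{cor}

The first constant is that of RMED1 \citep{komiyama15}, obtained here from an unmodified MAB policy. The second statement holds because every $G_x$ is unimodal. On a path, its sum has at most two terms, however many arms there are.

\section{A Matching Lower Bound}\label{sec:lower}

The term $\log h(T)$ has a simple source. Against a bad incumbent, the black box is allowed regret $h(T)$. On the same instance, a dueling strategy is measured against $f(T)$, which may be bounded. The strategy must then make its probability of error smaller by a factor of about $h(T)$, and this takes about $\log h(T)$ additional duels.

\begin{thm}\label{thm:lower}
Let $(u_t)$ be a nonincreasing sequence with $1/t\le u_t\le1$ and $u_t\to0$, and let $U(n)=\sum_{t\le n}u_t$. There are two UBDB instances, each with two arms, the linear link and margin $1/4$, and there is an SBM with envelope $17U$ in both, such that every dueling strategy satisfies, for every $T$,
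\[
\max_{i\in\{1,2\}}\ \max_{t\le T}\ \big(R_i(t)-f_i(t)\big)\ \ge\ \frac15\log_2U(T)-15 .
\]
Here $R_i$ and $f_i$ refer to instance $i$. The strategy may depend on the SBM and on the pair of instances.
\end{thm}

The proof is in Appendix~\ref{app:lower}. For $\alpha\ge1$, the choice $u_t=\min\{1,\ln^{\alpha-1}(et)/t\}$ gives an envelope of order $\log^\alpha n$ and a cost of $\Omega(\log\log T)$. For $0<\beta<1$, the choice $u_t=t^{\beta-1}$ gives an envelope of order $n^\beta$ and a cost of $\Omega(\log T)$. Thus the additive terms in parts (i) and (ii) of Theorem~\ref{thm:upper} have the optimal order in $T$, among guarantees that hold at all times.

\section{Notes}\label{sec:notes}

\paragraph{Small Margins:}
No guarantee that is uniform over margins can have a leading coefficient below two. Take two arms with the linear link and gap $\Delta\le1/2$, in either order. Let $T$ be even, and let $S$ alternate between the arms for $T$ steps before starting UCB. Then $f(T)=\Delta T/4$ in both instances.

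A duel contributes at most $3\Delta^2$ to the relative entropy between the instances. By Pinsker's inequality, the transcripts have total variation distance at most $v=\Delta\sqrt{3T/2}$. The regrets of any pair in the two instances sum to $\Delta$, so one instance has
\[
R(T)\ge\Delta T(1-v)/2=2(1-v)f(T).
\]
With $\Delta=T^{-2/3}$, we have $v\to0$ and $f(T)\to\infty$.

\paragraph{Other Losses:}
Under a nonlinear link, one may prefer to measure regret in utility. Replace $\Delta_y$ by any loss $\ell_y\in[0,1]$ with $\ell_y\le L\Delta_y$, where $L\ge1$. Let $f$ now denote the expected loss of the steps against $x^*$. The proof of Theorem~\ref{thm:upper} goes through with the additive terms multiplied by at most $L$, and the coefficient of $f(T)$ remains one.

\paragraph{Short Horizons:}
We have not optimized the constant $C$. For $K$ unstructured arms and small $T$, the bounds of \citet{akj14} and \citet{sg22} can be smaller than ours.

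\section{Future work}

The upper and lower bounds agree on the order of the additive cost, but not on its coefficient. It would be interesting to find the best coefficient for a given black box and class of instances. We also do not know whether the factor $(\log\log\log T)^\alpha$ in part (iii) is needed when the envelope is unknown. Finally, one may ask for an additive reduction when the user chooses among more than two arms.

\begin{thebibliography}{99}

\bibitem[Ailon et~al.(2014)]{akj14}
N.~Ailon, Z.~Karnin and T.~Joachims. Reducing dueling bandits to cardinal bandits. \emph{ICML}, 2014. arXiv:1405.3396.

\bibitem[Ben Yahmed et~al.(2026)]{benyahmed26}
A.~Ben Yahmed, M.~Abeille and C.~Calauz\`enes. On the complexity of preference-based bandits. arXiv:2609.39351, 2026.

\bibitem[Combes and Proutiere(2014)]{cp14}
R.~Combes and A.~Proutiere. Unimodal bandits: Regret lower bounds and optimal algorithms. \emph{ICML}, 2014.

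\bibitem[Du et~al.(2020)]{du20}
Y.~Du, S.~Wang and L.~Huang. Dueling bandits: From two-dueling to multi-dueling. \emph{AAMAS}, 2020. arXiv:2211.10293.

\bibitem[Garivier and Capp\'e(2011)]{gc11}
A.~Garivier and O.~Capp\'e. The KL-UCB algorithm for bounded stochastic bandits and beyond. \emph{COLT}, 2011.

\bibitem[Komiyama et~al.(2015)]{komiyama15}
J.~Komiyama, J.~Honda, H.~Kashima and H.~Nakagawa. Regret lower bound and optimal algorithm in dueling bandit problem. \emph{COLT}, 2015. arXiv:1506.02550.

\bibitem[Lai and Robbins(1985)]{lai85}
T.~L. Lai and H.~Robbins. Asymptotically efficient adaptive allocation rules. \emph{Advances in Applied Mathematics}, 6:4--22, 1985.

\bibitem[Saha and Gaillard(2022)]{sg22}
A.~Saha and P.~Gaillard. Versatile dueling bandits: Best-of-both-world analyses for online learning from preferences. arXiv:2202.06694, 2022.

\bibitem[Yue et~al.(2012)]{yue12}
Y.~Yue, J.~Broder, R.~Kleinberg and T.~Joachims. The $K$-armed dueling bandits problem. \emph{Journal of Computer and System Sciences}, 78:1538--1556, 2012.

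\bibitem[Zimmert and Seldin(2021)]{zs21}
J.~Zimmert and Y.~Seldin. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. \emph{JMLR}, 22, 2021. arXiv:1807.07623.

\bibitem[Zoghi et~al.(2014)]{zoghi14}
M.~Zoghi, S.~Whiteson, R.~Munos and M.~de~Rijke. Relative upper confidence bound for the $K$-armed dueling bandit problem. \emph{ICML}, 2014.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We first treat any schedule with $m_j^{k_j}\ge9^j$ for all $j$. The three schedules of the theorem have this property.

It is convenient to draw all randomness in advance. Independently for each $r$, draw the nomination. Given the nominee $x$, draw independent infinite runs of $S$ in $G_x$, one for the main copy and one for each potential scout. The algorithm reveals initial segments of these runs. This produces the correct law, because duels use fresh randomness and each copy sees only its own duels.

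For a given reign, let $J$ be the first level at which the vote removes the incumbent, with $J=\infty$ if there is none. Given $x$, the variable $J$ is a function of the scouts' runs. Hence \emph{$J$ is independent of the main run, given $x$}.

For any run in $G_x$, let $\xi_n=\sum_{t\le n}(b_t-p_x(y_t))$. This is a martingale, and each increment lies conditionally in an interval of length one. The Azuma--Hoeffding inequality gives, for $s\ge0$ and either sign,
\begin{equation}\label{eq:azuma}
\Pr[\pm\xi_n\ge w(n)+s]\le e^{-2(w(n)+s)^2/n}\le (n+1)^{-2}e^{-2s^2/n}.
\end{equation}
By the definitions of $x^*$ and of the margin,
\begin{equation}\label{eq:drift}
Z_n\le\xi_n\quad\text{if }x=x^*,\qquad\qquad
Z_n\ge\gamma n-\rho_n+\xi_n\quad\text{if }x\ne x^*.
\end{equation}

\subsection{The Votes}

Define
\[
\eps(m)=\begin{cases}\dfrac{2h(m)}{\gamma m}+\dfrac1{(m+1)^2}&\text{if }4w(m)\le\gamma m,\\[2mm]1&\text{otherwise.}\end{cases}
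\]
Put $\delta_0=1$ and $\delta_j=\min\{1,(4\eps(m_j))^{k_j}\}$ for $j\ge1$.

\begin{lem}\label{lem:vote}
If $x\ne x^*$, then $\Pr[J>j]\le\delta_j$ for all $j\ge0$. If $x=x^*$, then $\Pr[J=\infty]\ge7/8$. In both cases, $\Pr[J=j]\le\delta_{j-1}$ for all finite $j\ge1$.
\end{lem}

\begin{proof}
Among $2k$ independent events of probability at most $\eps$ each, at least $k$ occur with probability at most $\binom{2k}k\eps^k\le(4\eps)^k$.

Let $x\ne x^*$ and $4w(m)\le\gamma m$. If a scout has $\rho_m<\gamma m/2$ and $\xi_m>-w(m)$, then \eqref{eq:drift} gives $Z_m>\gamma m/2-w(m)\ge w(m)$. By Markov's inequality and \eqref{eq:azuma}, it follows that $\Pr[Z_m\le w(m)]\le\eps(m)$. This bound is trivial when $4w(m)>\gamma m$. Surviving level $j$ requires at least $k_j$ scouts with $Z_{m_j}\le w(m_j)$. Hence $\Pr[J>j]\le\delta_j$, and so $\Pr[J=j]\le\delta_{j-1}$.

Let $x=x^*$. By \eqref{eq:azuma} and \eqref{eq:drift}, a scout has $Z_m>w(m)$ with probability at most $(m+1)^{-2}$. Therefore
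\[
\Pr[J=j]\le\Big(\frac4{(m_j+1)^2}\Big)^{k_j}\le m_j^{-k_j}\le9^{-j},
\]
and these probabilities sum to at most $1/8$. The quantity $(4/(m_j+1)^2)^{k_j}$ is nonincreasing in $j$ and is at most $\delta_j$. It is therefore also at most $\delta_{j-1}$.
\end{proof}

\subsection{Reigns That End}

Let $n_j$ be the largest $n$ with $\psi(n)\le2^j$. If there is none, put $n_j=0$, with the convention $h(0)=0$. Define
\[
w_\gamma=\max_{n\ge0}\big(w(n)-\gamma n/2\big),\qquad
\Gamma=\sum_{j\ge1}\delta_{j-1}\Big[2k_jm_j+\frac2\gamma\big(2^j+h(n_j)+w_\gamma+1\big)\Big].
\]
Assume for now that $\Gamma<\infty$. We verify this for each schedule in Section~\ref{app:schedules}. Then $\delta_j\to0$, so a reign with $x\ne x^*$ has $J<\infty$ almost surely.

\begin{lem}\label{lem:finite}
Let $V$ be the total dueling regret of a reign, excluding its nomination. For every incumbent $x$, we have $\E[V\mathbf 1_{\{J<\infty\}}]\le\Gamma$.
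\end{lem}

\begin{proof}
Condition on $J=j$. This does not change the law of the main run. The scouts play $2k_jm_j$ rounds, each of regret at most one. Define
\[
\tau_j=\min\{n\ge0:\ \psi(n+1)>2^j\ \text{ or }\ Z_n>2^j+w(n)\}.
\]
These stopping times of the main run are nondecreasing in $j$, and $\tau_j\le n_j$. After completing level $i$, the main copy has made exactly $\tau_i$ steps. It therefore makes at most $\tau_j$ steps in the reign.

If $x=x^*$, these steps have expected regret at most $f(n_j)\le h(n_j)$.

If $x\ne x^*$, we bound their number. The score changes by $1/2$ in each step and $w$ is increasing, so
\[
Z_{\tau_j}\le2^j+w(\tau_j)+1\le2^j+\gamma\tau_j/2+w_\gamma+1 .
\]
Optional stopping gives $\E\xi_{\tau_j}=0$. Also $\rho_{\tau_j}\le\rho_{n_j}$. Thus \eqref{eq:drift} yields $\E Z_{\tau_j}\ge\gamma\E\tau_j-h(n_j)$. Combining the two bounds,
\[
\E\tau_j\le\frac2\gamma\big(2^j+h(n_j)+w_\gamma+1\big).
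\]

In either case, $\E[V\mid J=j]$ is at most the bracket in the definition of $\Gamma$. Multiply by $\Pr[J=j]\le\delta_{j-1}$ and sum over $j$.
\end{proof}

\subsection{The Reign That Lasts}

For the main run against $x^*$, define
\[
W=\sup_{n\ge0}\big(Z_n-w(n)\big)\ge0,\qquad
\Lambda=1+\big\lfloor\log_2(\psi(T)+W)\big\rfloor .
\]
By \eqref{eq:azuma} and \eqref{eq:drift},
\[
\E W\le\sum_{n\ge1}\E\big(\xi_n-w(n)\big)^+\le\sum_{n\ge1}\frac{\sqrt{\pi n/8}}{(n+1)^2}\le2 .
\]
Jensen's inequality then gives
\begin{equation}\label{eq:levels}
\E\Lambda\le\log_2\big(2\psi(T)+4\big).
\end{equation}

\begin{lem}\label{lem:last}
Given $x=x^*$ and $J=\infty$, the first $T$ rounds of the reign have expected regret at most $f(T)+\frac{16}7\,\E[k_\Lambda f(m_\Lambda)]$.
\end{lem}

\begin{proof}
The main copy contributes at most the regret of the first $T$ steps of its run. That run is independent of $J$, so the conditional expectation of this regret is $f(T)$.

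Suppose that one of the first $T$ rounds belongs to level $j\ge2$. Then the while loop of level $j-1$ stopped at some $n\le T-1$. Hence $\psi(T)>2^{j-1}$ or $W>2^{j-1}$, and so $j\le\Lambda$. The scouts therefore contribute at most the regret of the first $m_\Lambda$ steps of the first $2k_\Lambda$ scout runs.

The variable $\Lambda$ depends only on the main run. Before conditioning on $J$, this last quantity thus has expectation $2\E[k_\Lambda f(m_\Lambda)]$. It is nonnegative, so conditioning on an event of probability at least $7/8$ multiplies its expectation by at most $8/7$.
\end{proof}

\subsection{Summing over Reigns}

Let $E_r$ be the event that reign $r$ has $x=x^*$ and $J=\infty$. Up to a null set, reign $r$ is reached exactly when none of $E_1,\dots,E_{r-1}$ occurs. Let $\pi_r$ be the probability of this. Being reached is independent of the randomness of reign $r$, so $\sum_r\pi_r\Pr[E_r]\le1$.

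Every round has nonnegative regret. We may therefore charge in full all nominations that are reached and all reached reigns that end, and add the first $T$ rounds of the reign that lasts. Let $d_r$ be the number of rounds in nomination $r$. Lemmas~\ref{lem:finite} and~\ref{lem:last} give
\begin{equation}\label{eq:master}
R(T)\le f(T)+\frac{16}7\,\E[k_\Lambda f(m_\Lambda)]+C,\qquad C=\sum_{r\ge1}\pi_r(\Gamma+d_r).
\end{equation}

In the countable case, $d_r=0$ and $\Pr[E_r]\ge7\nu(x^*)/8$. Hence
\begin{equation}\label{eq:C1}
C\le\frac{8\Gamma}{7\nu(x^*)} .
\end{equation}

In the best-reply case, $d_r=2^r$. Choose $M\ge2$ such that $h(n)\le\gamma n/8$ for all $n\ge M$, and let $r_0=\lceil\log_2M\rceil$. Each proposal other than $x^*$ costs the nominating copy at least $\gamma$ in its own game. The nominee thus differs from $x^*$ with probability at most $h(2^r)/(\gamma2^r)$. For $r\ge r_0$ this gives $\Pr[E_r]\ge(7/8)^2\ge3/4$, and so $\pi_r\le4^{-(r-r_0)}$. It follows that $\sum_r\pi_r\le r_0+1/3$ and $\sum_r\pi_r2^r\le3\cdot2^{r_0}$. Hence
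\begin{equation}\label{eq:C2}
C\le(\log_2M+2)\,\Gamma+6M .
\end{equation}

\subsection{The Three Schedules}\label{app:schedules}

\emph{Part (i).} We have $\eps(m)\le1/32+1/100\le1/16$, so $\delta_j\le4^{-j}$. Since $\psi=h$, we have $h(n_j)\le2^j$.

The ratio $w(n)/n$ decreases, so $w(n)\le\gamma n/4$ for $n\ge m$. For $n<m$ we have $w(n)\le w(m)\le\gamma m/4$. Thus $w_\gamma\le\gamma m/4$. Also $1/\gamma\le m/64$, because $h(m)\ge1$. These bounds give $\Gamma=O(m)$.

The stated bounds on $C$ follow from \eqref{eq:C1}, and from \eqref{eq:C2} with $M=m$. The middle term of \eqref{eq:master} equals $\frac{16}7f(m)\,\E\Lambda$, and \eqref{eq:levels} completes this part.

\emph{Part (ii).} Here $c=h(1)\ge1$. We claim that
\[
\eps(4^j)\le\frac{32cj}{\gamma^24^j}.
\]
If $4w(4^j)\le\gamma4^j$, this follows from $h(4^j)=c(2j+1)\le3cj$. Otherwise $\gamma^24^j<16\ln(4^j+1)\le32j$, and the right side exceeds one.

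Consequently $\delta_j\le(128cj/\gamma^2)^2\,16^{-j}$. Also $k_jm_j=2\cdot4^j$ and $h(n_j)\le c2^j$. From $w(n)\le n^{3/4}$ we get $w_\gamma\le8/\gamma^3$. So $\Gamma$ is finite and bounded by a polynomial in $c$ and $1/\gamma$. Since $h(n)\le2c\sqrt n$, we may take $M=\lceil(16c/\gamma)^2\rceil$. This bounds $C$.

Finally, $k_\Lambda f(m_\Lambda)\le6c\Lambda$. The middle term of \eqref{eq:master} is thus at most $14c\,\E\Lambda$, and \eqref{eq:levels} completes this part.

\emph{Part (iii).} Now $\eps(m_j)\to0$ and $k_j=j$, so $\delta_j$ decays faster than every geometric sequence. Since $h(n_j)\le c2^{\alpha j}$, both $\Gamma$ and $C$ are finite.

Put $g(s)=s\log_2^\alpha(2s+16)$, so that $k_\Lambda f(m_\Lambda)\le c\,g(\Lambda)$. Since $\psi\ge1$, we have $\Lambda\le\lambda+\log_2(1+W)$, where $\lambda=1+\log_2\psi(T)$. As $g$ is increasing,
\[
\E g(\Lambda)\le g(2\lambda)+\E g\big(2\log_2(1+W)\big).
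\]
The first term is $O(\log\log T\,(\log\log\log T)^\alpha)$. The second is bounded by a constant depending only on $\alpha$, because $\E W\le2$. Substituting in \eqref{eq:master} proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $X=\{A,B\}$. The table lists the utilities and the means of the games $G_x$, each as a pair of values at $(A,B)$.
\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
Instance & $\mu$ & $x^*$ & $G_A$ & $G_B$\\
\hline
1 & $(1,\,0)$ & $A$ & $(1/2,\,0)$ & $(1,\,1/2)$\\
2 & $(0,\,1/2)$ & $B$ & $(1/2,\,3/4)$ & $(1/4,\,1/2)$\\
\hline
\end{tabular}
\end{center}
Both instances have margin $1/4$.

\paragraph{The machine.}
Let $a_t=\lceil\log_4(1/u_t)\rceil$. This sequence is nondecreasing, $a_1=0$, and
\[
u_t/4\le4^{-a_t}\le u_t,\qquad a_t\le1+\log_4t\le2U(t).
\]
At step $t$, the machine plays $B$ if any of the following holds, and plays $A$ otherwise.
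\begin{enumerate}
\item It has received both a reward $0$ from $A$ and a reward $1$ from $B$.
\item It has played $B$ fewer than $a_t$ times.
\item Its previous play was $A$, and its average reward from $A$ is below $3/8$.
\end{enumerate}

\paragraph{Its regret.}
Draw an infinite sequence of rewards for each arm in advance. Let $\bar\mu_i$ be the average of the first $i$ rewards of $A$. In all four games, the mean of $A$ is at distance at least $1/8$ from $3/8$. Let $Q$ count the indices $i$ with $\bar\mu_i<3/8$ if that mean exceeds $3/8$, and the indices with $\bar\mu_i\ge3/8$ otherwise. Hoeffding's inequality gives $\E Q\le\sum_{i\ge1}e^{-i/32}\le32$.

In both games of instance 1, rule 1 never applies. During the first $n$ steps, rule 2 applies at most $a_n$ times and rule 3 at most $Q$ times. Each play of $B$ costs $1/2$, so the expected regret is at most $a_n/2+16\le17U(n)$. In particular,
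\begin{equation}\label{eq:f1}
f_1(n)\le a_n/2+16 .
\end{equation}

In both games of instance 2, each play of $A$ costs $1/4$. Let $I_A$ be the index of the first $0$ among the rewards of $A$, and $I_B$ the index of the first $1$ among the rewards of $B$. Each has mean at most $2$.

Consider $G_A$. If $A$ is played at step $t$, then rules 1 and 2 both fail. So either $A$ has been played fewer than $I_A$ times before, or $I_B>a_t$. The latter event has probability $4^{-a_t}\le u_t$. The expected regret is therefore at most $(2+U(n))/4$.

Consider $G_B$. Among the first $Q+I_B$ plays of $A$, at least $I_B$ leave the average below $3/8$, and each of these is followed at once by a play of $B$. By rule 1, arm $A$ is thus played at most $\max\{I_A,\,Q+I_B\}$ times in total. This has mean at most $36$, so
\begin{equation}\label{eq:f2}
f_2(n)\le9 .
\end{equation}
Hence $17U$ is an envelope in both instances.

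\paragraph{An arbitrary dueling strategy.}
Let $D$ be the maximum in the statement of the theorem. The machine starts with $A$, so $f_1(1)=0$ and $D\ge0$. Write $\E_i$ and $\Pr_i$ for expectation and probability in instance $i$.

Let $Y_t$ count the rounds, among the first $t$, whose pair is not $(A,A)$. In instance 1 each such round costs at least $1/2$. By \eqref{eq:f1}, for $t\le T$,
\begin{equation}\label{eq:Y}
\E_1Y_t\le2R_1(t)\le a_t+32+2D .
\end{equation}

A duel of an arm with itself is a fair coin in both instances. A duel between different arms is won by $A$ with probability $1$ in instance 1, and with probability $1/4$ in instance 2. There are at most $Y_t$ such duels in the first $t$ rounds. So every event $F$ determined by those rounds satisfies
\[
{\Pr}_2[F]\ge\E_1\big[4^{-Y_t}\mathbf 1_F\big].
\]

In instance 2 the pair $(A,A)$ costs $1/2$. On each round with another pair, $Y_t$ increases by one, so the sum of $4^{-Y_t}$ over those rounds is at most $1/3$. Using Jensen's inequality and \eqref{eq:Y}, we obtain
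\begin{align*}
2R_2(T)&\ge\sum_{t=1}^T\E_1\big[4^{-Y_t}\mathbf 1_{\{(x_t,y_t)=(A,A)\}}\big]
\ge\sum_{t=1}^T\E_1\big[4^{-Y_t}\big]-\frac13\\
&\ge\sum_{t=1}^T4^{-a_t-32-2D}-\frac13
\ge4^{-33}\,16^{-D}\,U(T)-\frac13 .
\end{align*}
On the other hand, \eqref{eq:f2} gives $2R_2(T)\le18+2D$. Since $D\ge0$,
\[
U(T)\le4^{33}\,16^D(19+2D)\le19\cdot4^{33}\cdot32^D\le2^{71+5D}.
\]
Taking logarithms gives $D\ge\frac15\log_2U(T)-15$. \qed

\end{document}
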